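\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\nF}[1]{\|#1\|_{\cF}}

\title{A Short Proof for Robust Learning from Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Orlitsky showed that a collection of sample batches, some of them adversarial, can be cleaned so that almost every genuine batch survives and the remaining samples estimate the probability of every set in a given VC family. We give a short proof of this theorem. It consists of a union bound, a trimmed mean, and one minimization whose solution is compared with two competitors. The resulting algorithm is deterministic, and the number of batches it needs no longer grows with the batch size.
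\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that $m$ sources each supply a batch of $n$ samples from an unknown distribution $p$, and that an adversary controls a fraction $\beta$ of the sources. Pooling the samples may misjudge the probability of an event by about $\beta$. Yet a genuine batch typically misjudges it by only $\cO(1/\sqrt n)$, so an adversary who wishes to go unnoticed has little room. Qiao and Valiant~\cite{QV18} showed that over a finite domain the best possible error is indeed of order $\beta/\sqrt n$.

Jain and Orlitsky~\cite{JO20} extended this phenomenon to arbitrary domains. For any family $\cF$ of finite VC dimension, their main theorem finds a sub-collection of batches with two guarantees. It is \emph{accurate}: its empirical distribution is within $\cO(\beta\sqrt{\log(1/\beta)/n})$ of $p$ on every set in $\cF$. And it \emph{retains} all but a $\beta/6$ fraction of the genuine batches.

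Their proof covers $\cF$ twice, under $p$ and under the corrupted empirical distribution, and controls both covers by a relative-deviation inequality for symmetric differences. It establishes uniform concentration of medians, means, variances, and a quadratic corruption score. It then runs a randomized deletion procedure, relying on several lemmas from the finite-domain analysis in~\cite{JO19}. We show that all these ingredients can be dispensed with.

\subsection{Summary of techniques and contributions}
The proof has three steps, and only the first involves probability.

First, any fixed group of genuine batches is simply a larger i.i.d.\ sample. The classical VC inequality applies to it, and a union bound handles all groups at once. Second, for each set in $\cF$ we take the trimmed mean of its frequencies in the batches. This gives an accurate reference $q$, but not a sub-collection, since different sets trim different batches.

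Third, we select the sub-collection that minimizes its total deviation from $q$ plus a fixed price for each discarded batch. The minimizer is at least as good as the genuine sub-collection, and this yields accuracy. It is also at least as good as its own union with the genuine sub-collection, and this yields retention. These two comparisons replace the deletion procedure and its analysis.

Section~\ref{sec:results} states the results, Section~\ref{sec:prelim} sets notation, and Section~\ref{sec:vc} states the one classical inequality that we use. Section~\ref{sec:proof} contains the whole proof. Appendix~\ref{app:elem} shows that, for the original theorem, Sauer's lemma can take the place of that inequality.

\subsection{General related work}
The properties in our first step are a form of \emph{resilience}, introduced by Steinhardt, Charikar, and Valiant~\cite{SCV18}, who also applied it to batches over finite domains; see~\cite{ZJS19} for general function classes. Verifying such properties by a union bound over subsets of the data is a standard device, see for example~\cite{DKK16}. The estimator of~\cite{SCV18} picks any resilient sub-collection of $(1-\beta)m$ batches. This gives accuracy but not the required retention, as all $\beta m$ discarded batches may be genuine.

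Trimmed means are classical, and were analyzed under adversarial contamination in~\cite{LM21,OR23}. In particular, Theorem~3.1 of Oliveira and Resende~\cite{OR23}, combined with the VC inequality, gives an estimate with the same order of error as our reference $q$. We claim no novelty for that rate, and prove the case that we need directly.

The objective in the third step also has relatives. Charging for each discarded point is familiar from penalized least trimmed squares, \emph{e.g.},~\cite{MGM26}, and from $\ell_0$ formulations of robust mean estimation~\cite{LDV20}. Selecting a subset whose mean matches a robust center appears in~\cite{ASDD25}. Our contribution is the two-comparison argument for this objective, and the resulting proof of the full theorem.

Work on polynomial-time algorithms for batches has addressed finite domains and unions of intervals~\cite{JO19,CLM20,JO21,KMM26}. For general VC families, we know of no earlier proof of both guarantees other than that of~\cite{JO20}.

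\section{Results}\label{sec:results}
We use the model of~\cite{JO20}. A collection $B$ holds $m$ batches, each with $n$ elements of a domain $\Omega$. An unknown sub-collection $B_G$ of at least $(1-\beta)m$ batches is \emph{good}: all its samples are drawn independently from $p$. An adversary sees the good batches, and then chooses the others and the order of presentation. Throughout, $0<\beta\le0.4$ and $0<\delta<1$.

\subsection{Estimating distributions in $\cF$ distance}
Let $\cF$ be a family of measurable subsets of $\Omega$ with VC dimension $1\le V_\cF<\infty$. For a bounded function $f:\cF\to\mathbb R$, such as the difference of two distributions, let
\[
\nF{f}\triangleq\sup_{S\in\cF}|f(S)|.
\]
Let $\bar p_U$ be the empirical distribution of all samples in a sub-collection $U\subseteq B$. The theorem that we reprove is the following.

\begin{theorem}[{\cite[Theorem 1]{JO20}}]\label{th:orig}
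There is a universal constant $C$ such that if $m\ge C\,\frac{V_\cF\log(n/\beta)+\log(1/\delta)}{\beta^2}$, then some algorithm finds $B'\subseteq B$ that, with probability $\ge1-\delta$, satisfies
\[
|B'\cap B_G|\ge\Big(1-\frac\beta6\Big)|B_G|
\quad\text{and}\quad
\nF{\bar p_{B'}-p}\le C\beta\sqrt{\frac{\log(1/\beta)}{n}}.
\]
\end{theorem}

Our argument reaches the same conclusion with fewer batches. Below, $c$ is the universal constant of the VC inequality, Theorem~\ref{th:vc}.

\begin{theorem}\label{th:main}
If $m\ge\frac{V_\cF+\ln(2/\delta)}{\beta^2\ln(e/\beta)}$, then with probability $\ge1-\delta$, the output $B'$ of Algorithm~\ref{alg} satisfies
\[
|B'\cap B_G|\ge\Big(1-\frac\beta6\Big)|B_G|
\quad\text{and}\quad
\nF{\bar p_{B'}-p}\le100\,c\,\beta\sqrt{\frac{\ln(e/\beta)}{n}}.
\]
\end{theorem}

Theorem~\ref{th:main} implies Theorem~\ref{th:orig}, because for $\beta\le0.4$ we have $1\le\ln(e/\beta)\le3\ln(1/\beta)$ and $\ln(n/\beta)\ge0.9$. Up to a constant factor, it uses as many samples as the VC inequality requires for the same accuracy when there is no adversary.

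\subsection{Total-variation estimation and classification}
The general results of~\cite{JO20} on total-variation estimation and binary classification (Theorem~3, Corollary~4, and Theorem~7 there) use Theorem~\ref{th:orig} as a black box. They therefore inherit the new proof and the smaller number of batches.

Like the original algorithm for Theorem~\ref{th:orig}, ours is not computationally efficient. The polynomial-time algorithms of~\cite{JO20} for unions of intervals are separate results, which we do not reprove.

\section{Preliminaries}\label{sec:prelim}
Let $\bar\mu_b(S)$ be the fraction of the samples of batch $b$ that fall in $S$. For any function $q:\cF\to[0,1]$, not necessarily a distribution, the \emph{total deviation} of $U\subseteq B$ from $q$ is the function
\[
D_q(U)\triangleq\sum_{b\in U}(\bar\mu_b-q)
\]
on $\cF$. It is additive over disjoint sub-collections, and equals $|U|(\bar p_U-q)$ for nonempty $U$. By the triangle inequality,
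\begin{equation}\label{eq:shift}
\nF{D_q(U)}\le\nF{D_p(U)}+|U|\cdot\nF{q-p}.
\end{equation}

\section{Vapnik-Chervonenkis (VC) theory}\label{sec:vc}
We use one textbook fact about uncorrupted samples. As usual, the suprema in it and in Appendix~\ref{app:elem} are assumed measurable.

\begin{theorem}[\cite{VC71,Tal94}; see also {\cite[Chapters 2--4]{DL01}}]\label{th:vc}
There is a universal constant $c>0$ such that, with $d=V_\cF$, the empirical distribution $\bar p_t$ of $t\ge1$ independent samples from $p$ satisfies, for every $x>0$,
\begin{equation}\label{eq:vc}
\Pr\bigg[\nF{\bar p_t-p}>c\sqrt{\frac{d+x}{t}}\bigg]\le e^{-x}.
\end{equation}
\end{theorem}

\section{Distribution estimation from corrupted batches}\label{sec:proof}
This section assumes only that~\eqref{eq:vc} holds for some $c,d>0$ and all $t\le mn$, and that
\begin{equation}\label{eq:m}
d+\ln(2/\delta)\le\beta^2Lm,\qquad\text{where } L\triangleq\ln(e/\beta).
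\end{equation}
We measure deviations in units of
\[
\tau\triangleq c\sqrt{L/n}.
\]
The good batches will be used only through two properties.
\begin{enumerate}
\item\label{p1} $\nF{D_p(B_G)}\le\tau\beta m$.
\item\label{p2} $\nF{D_p(W)}\le\tau(|W|+\beta m)$ for every $W\subseteq B_G$.
\end{enumerate}

\begin{lemma}\label{lem:good}
With probability $\ge1-\delta$, both properties hold.
\end{lemma}
\begin{proof}
Label the good batches in the order in which they are drawn. A fixed nonempty $W\subseteq B_G$ consists of $n|W|$ independent samples from $p$. By~\eqref{eq:vc}, except with probability $e^{-x}$,
\begin{equation}\label{eq:fixed}
\nF{D_p(W)}\le c\sqrt{|W|(d+x)/n}.
\end{equation}
Take $W=B_G$ and $x=\ln(2/\delta)$. By~\eqref{eq:m}, Property~\ref{p1} fails with probability at most $\delta/2$.

For Property~\ref{p2}, apply~\eqref{eq:fixed} to each nonempty $W$ with $x_W=\ln(2/\delta)+\beta m+|W|\ln(1/\beta)$. The failure probabilities add up to at most
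\[
\frac\delta2\,e^{-\beta m}\sum_{W\subseteq B_G}\beta^{|W|}
=\frac\delta2\,e^{-\beta m}(1+\beta)^{|B_G|}\le\frac\delta2.
\]
By~\eqref{eq:m} and $L\ge1$, we have $d+x_W\le L(|W|+2\beta m)$. The right side of~\eqref{eq:fixed} is therefore at most
\[
\tau\sqrt{|W|(|W|+2\beta m)}\le\tau(|W|+\beta m).\qedhere
\]
\end{proof}

The rest of the argument is deterministic, and applies to every choice of the adversarial batches. Let $a\triangleq\lfloor\beta m\rfloor$. At most $a$ batches are adversarial, and $m-2a\ge m/5$.

\begin{algorithm}[H]
\caption{Trim and Select}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Batches $B$, family $\cF$, and parameters $\beta$ and $\tau$
\STATE For each $S\in\cF$, drop the $a$ largest and $a$ smallest of the $m$ values $\bar\mu_b(S)$, and let $q(S)$ be the average of the rest
\STATE \textbf{return} a sub-collection $B'$ that minimizes, over all $U\subseteq B$,
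\[
\Phi(U)\triangleq\nF{D_q(U)}+19\,\tau\,|B\setminus U|
\]
\end{algorithmic}
\end{algorithm}

The algorithm depends on $\cF$ only through its finitely many intersections with the observed samples. We first show that the reference $q$ is accurate.

\begin{lemma}\label{lem:trim}
If Properties~\ref{p1} and~\ref{p2} hold, then $\nF{q-p}\le20\tau\beta$.
\end{lemma}
\begin{proof}
Fix $S\in\cF$, sort the batches by decreasing $\bar\mu_b(S)$, and let $T$ consist of the first $m-2a$ good batches. The $j$th good batch appears no later than position $a+j$, while $q(S)$ averages the positions $a+1,\ldots,m-a$. Hence $q(S)\le\bar p_T(S)$. Since $|B_G\setminus T|\le2\beta m$, the two properties give
\[
q(S)-p(S)\le\frac{\nF{D_p(T)}}{|T|}
\le\frac{\nF{D_p(B_G)}+\nF{D_p(B_G\setminus T)}}{m/5}
\le\frac{\tau\beta m+3\tau\beta m}{m/5}=20\tau\beta.
\]
Sorting in increasing order bounds $p(S)-q(S)$ in the same way.
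\end{proof}

The price $19\tau$ of discarding a batch exceeds the rate at which good batches can accumulate deviation. If many good batches were missing from $B'$, restoring them all at once would therefore lower $\Phi$.

\begin{lemma}\label{lem:select}
If Properties~\ref{p1} and~\ref{p2} hold, then $|B_G\setminus B'|\le\frac\beta6|B_G|$ and $\nF{\bar p_{B'}-p}\le100\tau\beta$.
\end{lemma}
\begin{proof}
\emph{Retention.} Let $W=B_G\setminus B'$. By the minimality of $B'$ and the additivity of $D_q$,
\[
\Phi(B')\le\Phi(B'\cup W)\le\Phi(B')+\nF{D_q(W)}-19\tau|W|.
\]
Using~\eqref{eq:shift}, Property~\ref{p2}, Lemma~\ref{lem:trim}, and $\beta\le0.4$, we obtain
\[
19\tau|W|\le\nF{D_q(W)}\le\tau(|W|+\beta m)+20\tau\beta|W|\le9\tau|W|+\tau\beta m.
\]
Since $|B_G|\ge0.6m$, it follows that $|W|\le\beta m/10\le\frac\beta6|B_G|$. In particular, $|B'|\ge|B_G|-|W|\ge m/2$.

\emph{Accuracy.} By the minimality of $B'$, \eqref{eq:shift}, Property~\ref{p1}, and Lemma~\ref{lem:trim},
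\[
\nF{D_q(B')}\le\Phi(B')\le\Phi(B_G)\le\tau\beta m+20\tau\beta m+19\tau\beta m=40\tau\beta m.
\]
Dividing by $|B'|\ge m/2$ gives $\nF{\bar p_{B'}-q}\le80\tau\beta$, and Lemma~\ref{lem:trim} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $c$ and $d=V_\cF$ from Theorem~\ref{th:vc}. The assumption on $m$ is then exactly~\eqref{eq:m}, and Lemmas~\ref{lem:good} and~\ref{lem:select} give both guarantees.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{th:orig} from Sauer's Lemma}\label{app:elem}
The usual proof of Theorem~\ref{th:vc} uses chaining. That sharp form serves only to reduce the number of batches, and Theorem~\ref{th:orig} does not depend on it.

Let $S_\cF(t)$ be the largest number of distinct intersections that members of $\cF$ have with a set of at most $t$ points. Sauer's lemma~\cite{Sau72,DL01} states that $S_\cF(t)\le(et/V_\cF)^{V_\cF}$ for $t\ge V_\cF$. The next lemma is the standard symmetrization argument, which goes back to~\cite{VC71}.

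\begin{lemma}\label{lem:sym}
Inequality~\eqref{eq:vc} holds for all $t\le mn$ with $c=\sqrt2$ and $d=\ln\big(2S_\cF(2mn)\big)$.
\end{lemma}
\begin{proof}
Let $X_1,\ldots,X_t$ be the samples, $X_1',\ldots,X_t'$ an independent copy, and $\sigma_1,\ldots,\sigma_t$ independent uniform signs. For $\epsilon>0$,
\[
\mathbb E\,e^{\epsilon t\nF{\bar p_t-p}}
\le\mathbb E\sup_{S\in\cF}\exp\Big(\epsilon\Big|\sum_{i=1}^t\sigma_i\big(\mathbf 1_S(X_i)-\mathbf 1_S(X_i')\big)\Big|\Big)
\le2S_\cF(2t)(\cosh\epsilon)^t\le e^{d+t\epsilon^2/2}.
\]
The first step uses Jensen's inequality and the symmetry between $X_i$ and $X_i'$. The second conditions on the $2t$ points, bounds the supremum by a sum over their distinct intersections with members of $\cF$, and uses $e^{|y|}\le e^y+e^{-y}$. By Markov's inequality, $\Pr[\nF{\bar p_t-p}>\epsilon]\le e^{d-t\epsilon^2/2}$. Now set $\epsilon=\sqrt{2(d+x)/t}$.
\end{proof}

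For a large enough universal $C$, the assumption of Theorem~\ref{th:orig} implies
\[
m\ge\frac{V_\cF\ln(2n/\beta^2)+\ln(4/\delta)}{\beta^2\ln(1/\beta)},
\]
and in particular $m\ge V_\cF$. With $d$ as in Lemma~\ref{lem:sym}, Sauer's lemma and $\ln(ey)\le y$ give
\[
d+\ln\frac2\delta
\le V_\cF\ln\frac{e\beta^2m}{V_\cF}+V_\cF\ln\frac{2n}{\beta^2}+\ln\frac4\delta
\le\beta^2m+\beta^2m\ln\frac1\beta=\beta^2Lm.
\]
This is~\eqref{eq:m}. Lemmas~\ref{lem:good} and~\ref{lem:select} therefore apply with $c=\sqrt2$, and Theorem~\ref{th:orig} follows.\qed

\end{document}
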